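# Exact Equilibria of General Lotto Games with Many Rounds of Two-Sided Reinforcement on Divisible Battlefields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rivals often build up forces in turns before a decisive contest. Paarporn, Chandan, Alizadeh and Marden solved the General Lotto game in which one player reinforces the battlefields once. We let both players reinforce, one at a time and in public, according to any finite schedule of budgets. For commonly valued, divisible battlefields and all positive real-time budgets, we determine the exact value and optimal strategies. The value is the saddle value of a function of two variables, which is given by a one-dimensional recursion. With indivisible battlefields, the formula errs by at most the largest battlefield value times half the number of rounds, rounded up. With one round it is exact and gives the earlier result.

## I. Introduction

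Defenses are seldom installed all at once, and the opponent seldom stands still while they are being built. Each side receives resources over time, sees where the other has placed its own, and reacts. Both also keep resources that can be deployed unpredictably when the conflict takes place. An early placement must therefore anticipate every later reply as well as the final contest.

Paarporn, Chandan, Alizadeh and Marden [1] study the first step of this process. Player $A$ publicly pre-allocates a budget, and the two players then meet in a General Lotto game with their real-time resources. The main theorem of [1] shows that a proportional pre-allocation is optimal and gives the payoff. A reply by player $B$ is analyzed there only on a single battlefield, and richer dynamics on several battlefields are left open.

**Our Contributions:** We extend that theorem to any finite schedule of public reinforcements by both players, with one mover per round. Battlefield values are common to the players, and the real-time budgets are arbitrary positive numbers.

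Theorem 3.1 gives the exact value and optimal strategies when battlefields may be subdivided. For indivisible battlefields it bounds the error of the same formula, and the bound is zero in the setting of [1]. Theorem 4.1 describes equilibrium play in the divisible game for a class of schedules that includes all those in which $A$ stays strictly ahead in total reinforcements.

The main obstacle is that the multipliers of the real-time budgets depend on all earlier moves. We prove a concavity property (Lemma 3.5) that allows them to be moved outside the entire sequence of maximizations and minimizations.

**Related works:** The closest works are [1] and its conference version [2]. Our final stage is the General Lotto game with favoritism of Vu and Loiseau [3], and Lemma 3.2 is a variational form of their characterization. The 2026 survey [4] presents the one-sided result of [1], and reports the numerical method of [3] as the best available under two-sided favoritism.

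Divisible battlefields correspond to Myerson's continuum of voters [5]. Our strategies resemble the leveling bribes in the two-move model of Groseclose and Snyder [6]. Alternating offers, without a final simultaneous contest, appear in [7]. Reducing a schedule to its dominant extrema is the deletion rule of hysteresis theory [8].

## II. Problem formulation

Players $A$ and $B$ compete over finitely many battlefields with values $w_i>0$, where $\sum_i w_i=1$. They have real-time budgets $R_A,R_B>0$. A *schedule* is a commonly known list of nonzero numbers $d_1,\dots,d_T$, with $T\ge1$.

Let $p_i$ be the amount $A$ has placed on battlefield $i$ minus the amount $B$ has placed there. We call $z_i=p_i/w_i$ the *lead*. All leads start at zero.

– *Rounds $t=1,\dots,T$ (reinforcement):* If $d_t>0$, player $A$ distributes $d_t$ over the battlefields. If $d_t<0$, player $B$ distributes $|d_t|$. Placements are permanent and observed.

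– *Final stage (conflict):* The players simultaneously choose random vectors $X_A,X_B\ge0$ with expected totals at most $R_A,R_B$. Player $A$ wins $w_i$ if $X_{A,i}+p_i>X_{B,i}$, and $B$ wins it under the reverse inequality. Ties are broken arbitrarily.

In the *divisible* game, the mover in any round may first split battlefields into finitely many parts. The parts share the value of the original battlefield and inherit its lead. In the *indivisible* game no splitting is allowed. The game of [1] is the indivisible game with $T=1$ and $d_1=P$.

Payoffs sum to one, so we report only that of $A$. Exchanging the players negates the leads and replaces the payoff by its complement.

**Definition 2.1 (swings).** Let $D_t=d_1+\dots+d_t$ and $D_0=0$. Let $t_0$ and $t_1$ be the last times at which $D$ attains its minimum and its maximum. Exchanging the players if necessary, assume $t_0<t_1$. While $t_{j-1}<T$, let $t_j$ be the last time at which $D$ attains its minimum ($j$ even) or maximum ($j$ odd) on $[t_{j-1},T]$. The process ends at some $t_k=T$. Put

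$$E_j=D_{t_j},\qquad Q_j=|E_j-E_{j-1}|.$$

*Swing* $j$ consists of rounds $t_{j-1}+1,\dots,t_j$. Odd swings belong to $A$ and even swings to $B$.

By construction, $E_0\le0\le E_1$, $k\le T$, and $Q_1>\dots>Q_k>0$.

**Definition 2.2 (top-ups).** In a *top-up to level* $x\ge0$, player $A$ takes the battlefields with $z_i<x$ in decreasing order of lead. It raises each to $x$ until its budget runs out, splitting the last one if needed. Any surplus is placed arbitrarily. Top-ups by $B$ to a level $y\le0$ are defined symmetrically.

## III. Equilibrium characterizations

### A. Main results

For $a,b>0$, let

$$\phi(z)=\Pr(z+aU\ge bU'),$$

where $U,U'$ are independent and uniform on $[0,1]$. This function is piecewise quadratic. Write $\phi[z,z']=(\phi(z)-\phi(z'))/(z-z')$, with $\phi[0,0]=\phi'(0)$. Set $G_{k+1}=0$ and, for $j=k,\dots,2$,

$$G_j(z)=\sup_{z'}\{Q_j\,\phi[z,z']-G_{j+1}(z')\}.\tag{1}$$

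Here $z'\le0\le z$ for even $j$, and $z\le0\le z'$ for odd $j$. Finally, let

$$W(a,b)=\inf_{y\le E_0}\ \sup_{x\ge0}\ \{\phi(y)+(E_1-y)\phi[y,x]-G_2(x)\},\tag{2}$$

$$L(a,b)=\frac{R_A}{a}-\frac{R_B}{b}+W(a,b).$$

**Theorem 3.1.** Consider any schedule, any values $w_i$, and any $R_A,R_B>0$. The function $L$ is convex in $1/a$ and concave in $1/b$, and it has a saddle point. Let

$$V=\max_{b>0}\inf_{a>0}L(a,b)=\min_{a>0}\sup_{b>0}L(a,b).\tag{3}$$

1. The divisible game has value exactly $V$. Each player has an optimal strategy under which the net effect of each of its own swings is a top-up.
2. The indivisible game has a subgame-perfect equilibrium. With $\bar w=\max_iw_i$, its payoff $\pi^*$ satisfies
$$V-\lceil k/2\rceil\bar w\ \le\ \pi^*\ \le\ V+\lfloor k/2\rfloor\bar w.\tag{4}$$
3. If $E_0=0$, then $W=\phi(E_1)-G_2(E_1)$, and $\lceil k/2\rceil$ may be reduced by one in (4). In this case $A$ obtains its guarantees by making all leads equal to $E_1$ in the first swing.

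If $E_0=0$ and $k=1$, both errors vanish and proportional reinforcement is optimal. In particular, $T=1$ recovers Theorem 3.1 of [1] for positive real-time budgets.

**Proof approach and outline:** We construct a strategy for each player and show that the two guarantees agree.

**Part 1** expresses the final-stage payoff through the multipliers $1/a$ and $1/b$.

**Part 2** analyzes the recursion (1) and its dependence on $a$ and $b$.

**Part 3** finds a top-up that answers the opponent's move for all $a$ at once.

**Part 4** applies these top-ups to an arbitrary schedule.

### B. Proof of Theorem 3.1

**Part 1: The final stage.** Put $c=\min\{a,b\}$ and $\chi=ab\,\phi$. Then

$$\chi(z)=\int_0^b\big(a-(v-z)_+\big)_+\,dv,\qquad \chi'(z)=\min\{(z+a)_+,(b-z)_+,c\}.\tag{5}$$

Thus $\chi(z)$ is convex in $a$. It is concave in $b$, because $\chi_{a,b}(z)=ab-\chi_{b,a}(-z)$. We use repeatedly that $g(a)$ is convex in $1/a$ exactly when $ag(a)$ is convex in $a$.

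**Lemma 3.1.** Let $g(\theta,a)$ be continuous and quasi-concave in $\theta$ on an interval, and convex in $1/a$ for $a>0$. Suppose $|g(\theta,a)-g(\theta,a')|\le M$ for all $\theta,a,a'$. Then, for $R>0$,

$$\sup_\theta\inf_a\{R/a+g\}=\inf_a\sup_\theta\{R/a+g\}.$$

*Proof.* As a function of $\lambda=1/a\in(0,\infty)$, $g$ is bounded and convex, hence nonincreasing. Restricting $\lambda$ to $[\varepsilon,\varepsilon+M/R]$ therefore raises each inner infimum by at most $R\varepsilon$. Sion's theorem [9] allows sup and inf to be exchanged for a separately continuous, quasi-concave–quasi-convex function on two convex sets, one of which is compact. Apply it and let $\varepsilon\to0$. ∎

**Lemma 3.2.** The final stage has an equilibrium, with payoff

$$\pi(z)=\sup_b\inf_a\Big\{\frac{R_A}a-\frac{R_B}b+\sum_iw_i\phi(z_i)\Big\}.\tag{6}$$

The sup and inf may be exchanged. The payoff is continuous in $z$, and it stays away from $0$ and $1$ when $\sum_i|p_i|$ is bounded.

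*Proof.* Fix $b$ and numbers $u_i\in[0,1]$. With probability $u_i$, let $A$ draw $v$ uniformly from $[0,bu_i]$ and send $w_i(v-z_i)_+$ to battlefield $i$. Otherwise it sends nothing. Against an allocation $w_iy$, it wins strictly with probability at least $u_i-y/b$. So it guarantees $\sum_iw_iu_i-R_B/b$, at expected cost

$$\frac1b\sum_iw_i\int_0^{bu_i}(v-z_i)_+\,dv.$$

This cost is convex in $u$ and vanishes at $u=0$. By Lagrange duality and (5), the best guarantee at cost at most $R_A$ is the inner infimum in (6).

For large $b$, depending only on a bound for $\sum_i|p_i|$, the choice $u_i=\sqrt{R_A/b}$ is feasible and gives a positive guarantee. The inner infimum is upper semicontinuous in $b$, is negative for $b<R_B$, and has upper limit at most zero as $b\to\infty$. Hence the supremum is attained, at some $b\ge R_B$. Continuity follows because $\phi$ is $1/b$-Lipschitz.

Symmetrically, $B$ can hold $A$ to the inf–sup, which equals (6) by Lemma 3.1. ∎

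Backward induction over compact action sets now gives a subgame-perfect equilibrium of the indivisible game.

**Part 2: The recursion.** Write a level $x\ge0$ as $b-\xi$ and a level $y\le0$ as $\zeta-a$. For $\xi,\zeta<c$, the chord of $\chi$ over $[y,x]$ has slope

$$\sigma(\xi,\zeta)=\frac{ab-\xi_+^2/2-\zeta_+^2/2}{a+b-\xi-\zeta}.\tag{7}$$

We need chords that are at least as steep as $\chi$ at both ends. For any real $\xi,\zeta$, let $s=s(\xi,\zeta)$ be the unique root in $(0,c]$ of

$$\int_0^s\big[(r-\xi)_++(r-\zeta)_+\big]\,dr=(a-s)(b-s).\tag{8}$$

Put $\hat x=b-\min\{\xi,s\}$, $\hat y=\min\{\zeta,s\}-a$ and $h=\hat x-\hat y$. Expanding (8) gives $\chi(\hat x)-\chi(\hat y)=sh$.

Let $\psi_{\xi,\zeta}$ be $\chi$ with its graph over $[\hat y,\hat x]$ replaced by this chord. It is nondecreasing and $s$-Lipschitz, with values in $[0,ab]$. Define

$$\tau(\xi)=s(\xi,c),\qquad \underline\psi_\xi=\psi_{\xi,c}.$$

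We record four consequences of (8).

**(F1)** The function $s$ is continuous, symmetric and nondecreasing in $(\xi,\zeta)$, and it is symmetric in $(a,b)$. As $\zeta\to-\infty$, we have $|\zeta|s\to ab$. If $\xi<\tau(\zeta)$, then $s>\xi$. Otherwise $s=\tau(\zeta)$.

**(F2)** For $\xi\ge c$ we have $\tau(\xi)=c$. For $\xi<c$ we have $\xi_+<\tau(\xi)<c$ and

$$\tau(\xi)=a+b-\xi-\sqrt{(a-\xi)^2+(b-\xi)^2-\min\{\xi,0\}^2}.\tag{9}$$

**(F3)** Where $s<c$, implicit differentiation gives

$$s_\xi=\frac{(s-\xi_+)_+}{h},\qquad \partial_\xi\psi_{\xi,\zeta}(z)=s_\xi\,(z-\hat y)\quad\text{for }\hat y<z<\hat x.\tag{10}$$

The second formula uses that $\hat y$ moves with $\xi$ only when the chord is tangent there. Hence $\psi_{\xi,\zeta}$ is nondecreasing in $\xi$. Symmetrically, it is nonincreasing in $\zeta$. In particular,

$$\underline\psi_\xi\le\psi_{\xi,\zeta},\qquad \underline\psi_\xi\le\psi_{c,c}=\chi.$$

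The function $\underline\psi_\xi$ is convex on $(-\infty,x]$, affine on $[\tau(\xi)-a,x]$, and equal to $\chi$ elsewhere.

**(F4)** The chord over $[y,x]$ has slope at most $s(\xi,\zeta)$. Equality holds if $\xi\le\tau(\zeta)$ and $\zeta\le\tau(\xi)$, and also if $\xi,\zeta\ge c$. For the inequality when $\zeta\ge\tau(\xi)$, note that

$$\chi(x)-\chi(y)\le\underline\psi_\xi(x)-\underline\psi_\xi(y)\le\tau(\xi)(x-y).$$

The case $\xi\ge\tau(\zeta)$ is symmetric.

**Lemma 3.3.** Let $\zeta\le\zeta'$. On $\xi<\tau(\zeta)$, the ratio $s_\xi(\xi,\zeta)/s_\xi(\xi,\zeta')$ is at most one and is nonincreasing. It is strictly decreasing wherever it is below one.

*Proof.* Put $e=s-\xi_+>0$. Except at finitely many $\xi$, (10) gives

$$\partial_\xi\log s_\xi=\frac2h-\frac{\mathbf 1\{\xi>0\}}{e}+\mathbf 1\{\zeta>\tau(\xi)\}\frac e{h^2}.$$

As $\zeta$ increases, $e$ does not decrease and $h$ does not increase. So both $s_\xi=e/h$ and the displayed expression are nondecreasing in $\zeta$. If the ratio is below one, the two values of $s$ differ. Then $h$ is strictly smaller at $\zeta'$, and the displayed expression is strictly larger. ∎

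In the rest of Parts 2 and 3, $Q_1>\dots>Q_k>0$ is an arbitrary list. Set $Q_{k+1}=0$, $K_{k+1}=K_{k+2}=0$, and $S_j=Q_j-Q_{j+1}+\dots\pm Q_k$. Define

$$K_j(\xi)=\sup_{\zeta\in\mathbb R}\{Q_js(\xi,\zeta)-K_{j+1}(\zeta)\}.\tag{11}$$

Since $s$ is symmetric, this recursion serves both players.

**Lemma 3.4.** The function $K_j$ is continuous and nondecreasing, and

$$0\le K_j\le Q_j\tau,\qquad 0\le cS_j-K_j\le Q_j(c-\tau).\tag{12}$$

There is a smallest maximizer $\zeta$ in (11), called the *successor* of $\xi$. It depends continuously on $\xi$ and $Q_j$. For $j<k$, let $\xi'$ be the successor of $\zeta$ at index $j+1$.

a) If $\xi\ge c$, then $\zeta=c$.

b) If $\xi<c$, then $\xi<\tau(\zeta)$ and $\zeta\le\tau(\xi)$, with equality exactly when $j=k$. In this region $K_j$ is $C^1$ in $(\xi,a,b)$, and $K_j'(\xi)=Q_js_\xi(\xi,\zeta)>0$.

c) If $\xi<c$ and $j<k$, then $\xi'>\xi$. Moreover, $\zeta$ is the only point below $\tau(\xi)$ that, with its successor $\xi'$, satisfies
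$$Q_js_\zeta(\xi,\zeta)=Q_{j+1}s_\zeta(\xi',\zeta).\tag{13}$$

d) If $j<k$, then $\zeta$ maximizes $Q_js(\xi,\cdot)-Q_{j+1}s(\xi',\cdot)$.

The proof is in Appendix A. A point and its successor fall under the equality cases of (F4). By induction, therefore, $K_j=ab\,G_j$ in the coordinates $\xi=b-x$ and $\zeta=y+a$.

**Lemma 3.5.** For fixed $\xi$, $K_j(\xi)$ is concave in $a$ and concave in $b$. For fixed $b$, $\xi\le b$ and $z$, the quantity $\underline\psi_\xi(z)$ is convex in $a$.

The proof is in Appendix B.

**Part 3: One top-up.** Suppose $A$ tops up the leads $z_i$ to level $x=b-\xi\ge0$ with budget $Q_j$. Let $\theta_i$ be the fraction of battlefield $i$ that is raised. These fractions do not depend on $a$. Define

$$\Lambda(\xi)=\sum_iw_i\big[(1-\theta_i)\underline\psi_\xi(z_i)+\theta_i\chi(x)\big],\qquad \Phi_j(\xi)=\Lambda(\xi)-K_{j+1}(\xi).$$

**Lemma 3.6.**

a) $\Phi_j$ is convex in $a$. It is continuous and quasi-concave in $\xi\le b$.

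b) Let $j\ge2$, and suppose $z$ arose from leads $z^\circ$ through a placement of $Q_{j-1}$ by $B$. Then, for every $\xi\le b$,
$$\sup\Phi_j\ \ge\ \sum_iw_i\underline\psi_\xi(z_i^\circ)-K_{j-1}(\xi).$$

c) Fix $b$ and $\Pi>0$. Suppose $R_A/a+\sup\Phi_j/(ab)\ge\Pi$ for all $a$. Then a single $\xi$ satisfies $R_A/a+\Phi_j(\xi)/(ab)\ge\Pi$ for all $a$.

*Proof.* Since $\underline\psi_\xi$ is convex below $x$, the gain per unit cost of raising $z_i$ to $x$ is nondecreasing in $z_i$. So the top-up maximizes the sum defining $\Lambda$ over all affordable fractions. Linear programming duality gives

$$\Lambda(\xi)=\min_{0\le r\le\tau(\xi)}\Big\{Q_jr+\sum_iw_i\max\{\underline\psi_\xi(z_i),\ \chi(x)-r(x-z_i)_+\}\Big\}.\tag{14}$$

For $r>0$, the function of $z_i$ in this sum is $\chi$ with an arc replaced by the chord of slope $r$ ending at $x$.

a) Convexity follows from Lemma 3.5 and continuity from (14).

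Parametrize the chords in (14) by $\zeta<c$, with left endpoint $\tilde y=\min\{\zeta,\tau(\xi)\}-a$. Expand $K_{j+1}$ by (11), using a variable $\zeta'$. This writes $\Phi_j$ as an infimum over $(\zeta,\zeta')$ of continuous functions of $\xi$. Outside a finite set, each has derivative

$$(Q_j+N)\,\partial_\xi r-Q_{j+1}s_\xi(\xi,\zeta'),\qquad N=\sum_{\tilde y<z_i<x}w_i(z_i-\tilde y).$$

On $\xi<\tau(\zeta)$, we have $r=s(\xi,\zeta)$, and $N$ is nonincreasing in $\xi$. By Lemma 3.3, the derivative is nonnegative there if $\zeta'\le\zeta$. If $\zeta'>\zeta$, it can change sign only from positive to negative.

On $\xi>\tau(\zeta)$, the left endpoint is fixed and $\chi'(x)>\tau(\zeta)\ge r$. Hence $\partial_\xi r\le0$, and the derivative is nonpositive. Each function is therefore quasi-concave, and so is their infimum.

b) Starting from $\xi$ at index $j-1$, take two successors to reach $\xi'$. Then $\min\{\xi,c\}\le\xi'\le c$. For every $\zeta$, (F3) and the Lipschitz bound give

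$$\sum_iw_i\psi_{\xi',\zeta}(z_i)\ge\sum_iw_i\psi_{\xi,\zeta}(z_i)\ge\sum_iw_i\underline\psi_\xi(z^\circ_i)-Q_{j-1}s(\xi,\zeta).$$

Lemma 3.4d) then yields

$$\sum_iw_i\psi_{\xi',\zeta}(z_i)+Q_js(\xi',\zeta)\ \ge\ \sum_iw_i\underline\psi_\xi(z_i^\circ)-K_{j-1}(\xi)+K_{j+1}(\xi').\tag{15}$$

We claim that there are $\xi''\le\xi'$ and a minimizer $r$ of (14) at $\xi''$ such that $\xi''=\min\{\xi',r\}$. If some minimizer at $\xi'$ is at least $\xi'$, take $\xi''=\xi'$. Otherwise $\xi'>0$. The minimizers form nonempty compact intervals with a closed graph. The intermediate value theorem for such correspondences gives $\xi''\in[0,\xi')$ at which $r=\xi''$ is a minimizer.

If $r>0$, choose $\zeta$ with $s(\xi',\zeta)=r$. The chord of $\psi_{\xi',\zeta}$ has slope $r$ and ends at $b-\xi''$. So $\Lambda(\xi'')$ equals the left side of (15). If $r=0$, then $\Lambda(\xi'')=ab$, and we let $\zeta\to-\infty$ in (15). In both cases $\Lambda(\xi'')$ is at least the right side. Since $K_{j+1}(\xi'')\le K_{j+1}(\xi')$, part b) follows.

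c) We have $-Q_{j+1}/b\le\Phi_j/(ab)\le1$. By a) and Lemma 3.1, the function $\xi\mapsto\inf_a\{R_A/a+\Phi_j(\xi)/(ab)\}$ has supremum at least $\Pi$. It is upper semicontinuous. Its upper limit as $\xi\to-\infty$ is at most zero, because for each $a$,

$$\Phi_j(\xi)\le\tau(\xi)\Big(Q_j+\sum_iw_i(z_i+a)_+\Big)\to0.$$

So the supremum is attained. ∎

**Part 4: Arbitrary schedules.**

**Lemma 3.7.** Let $z$ be the leads at the start of an odd swing $j$. Player $A$ can force the swing to end at any chosen $z'\ge z$ with $\sum_iw_i(z_i'-z_i)=Q_j$. Player $B$ can force it to end at some such $z'$. The symmetric statements hold for even swings. Up to time $t_0$, $A$ can keep all leads at most $E_1$, and $B$ can keep them at least $E_0$.

*Proof.* During the swing, $E_{j-1}\le D_t\le E_j$. Player $A$ places its resources so that the leads stay at most $z'$. The room available in its round $t$ is $E_j-D_{t-1}\ge d_t$, and no room remains at $t_j$. Likewise, $B$ can keep the leads at least $z$, since $D_{t-1}-E_{j-1}\ge|d_t|$ in its rounds. The last claim follows in the same way from $E_0\le D_t\le E_1$. ∎

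**Lemma 3.8.** With $\xi=b-x$ and $m=Q_1/(x-E_0)$,

$$ab\,W=\sup_{x\ge E_1}\big\{(1-m)\underline\psi_\xi(E_0)+m\chi(x)-K_2(\xi)\big\}.\tag{16}$$

If $E_0=0$, the supremum is attained at $x=E_1$. Moreover, $0\le W\le1$, and $W$ is convex in $1/a$ and concave in $1/b$.

*Proof.* Let $\ell$ be the line through the graph of $\chi$ at $y$ and $x$. The expression in (2), multiplied by $ab$, is $\ell(E_1)-K_2(\xi)$. Let $K_1^y$ denote (11) for the list $E_1-y,Q_2,\dots,Q_k$. Then

$$ab\,W=\inf_{y\le E_0}\{\chi(y)+K_1^y(y+a)\}.\tag{17}$$

For $y\le E_0$ and $x\ge E_1$, convexity gives $\underline\psi_\xi(E_0)\le\ell(E_0)$. Since $(1-m)E_0+mx=E_1$, the right side of (16) is at most $ab\,W$.

For the reverse inequality, let $b-x(y)$ be the successor of $y+a$ in $K_1^y$. Then $x(y)$ is continuous, and $ab\,W\le\ell(E_1)-K_2(\xi)$ at $x=x(y)$. One of the following cases holds.

- *$x(E_0)\ge E_1$.* At this $x$, Lemma 3.4a)–b) gives $\underline\psi_\xi(E_0)=\chi(E_0)$. So the bound for $y=E_0$ is one of the terms in (16).
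- *$x(y)=E_1$ for some $y$.* The bound is the term with $x=E_1$.
- *$x(y)<E_1$ for all $y$.* The bound is at most $\chi(E_1)+\tau(y+a)E_1-K_2(b-E_1)$. This tends to the term with $x=E_1$ as $y\to-\infty$.

This proves (16). If $E_0=0$ in the first case, then $x(0)=b-c$. On $[0,b-c]$, $\chi$ is affine and $K_2(b-x)$ is constant, so the bound is again the term with $x=E_1$.

Equations (16) and (12) give $W\le1$, and letting $x\to\infty$ gives $W\ge0$. Lemma 3.5 gives convexity through (16) and concavity through (17). ∎

*Proof of Theorem 3.1.* By Lemmas 3.1 and 3.8, $\sup_b\inf_aL=\inf_a\sup_bL$. Call this number $V$. We treat the divisible game first. By Lemma 3.7, either player may regard each swing as a single placement.

**Player $A$.** Fix $b$ and put $\Pi=\inf_a\{R_A/a+W(a,b)\}$. We show that $A$ guarantees $\Pi-R_B/b$, and we may assume $\Pi>0$. Player $A$ will ensure that, after each of its swings $j$, its chosen level $b-\xi$ satisfies

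$$\frac{R_A}a+\frac1{ab}\Big[\sum_iw_i\underline\psi_\xi(z_i)-K_{j+1}(\xi)\Big]\ge\Pi\qquad\text{for all }a>0.\tag{18}$$

Until $t_0$ it keeps all leads at most $E_1$. At $t_0$ their weighted mean is $E_0$. For $x\ge E_1$, raising the fraction $m=Q_1/(x-E_0)$ of every battlefield to $x$ costs $Q_1$. Jensen's inequality and (16) therefore give $\sup\Phi_1\ge ab\,W$ for every $a$. Lemma 3.6c) supplies a top-up satisfying (18).

Lemma 3.6b)–c) carries (18) from each odd swing to the next. If the last swing belongs to $B$, it lowers $\sum_iw_i\underline\psi_\xi(z_i)$ by at most $Q_k\tau(\xi)=K_k(\xi)$. Since $\underline\psi_\xi\le\chi$, the final leads satisfy

$$R_A/a+\sum_iw_i\phi(z_i)\ge\Pi\qquad\text{for all }a.$$

Lemma 3.2 gives the guarantee $\Pi-R_B/b=\inf_aL(a,b)$.

**Player $B$.** Fix $a$. Player $B$ keeps all leads at least $E_0$ until $t_1$. For every $y\le E_0$, the leads at $t_1$ can then be viewed as arising from the constant lead $y$ through a placement of $E_1-y$ by $A$.

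Apply Lemma 3.6b), with the players exchanged, to the list $E_1-y,Q_2,\dots,Q_k$, and optimize over $y$. By (17), $B$'s version of $\sup\Phi_2$ is at least $ab(1-W)$ for every $b$. If $k=1$, use the last-swing estimate above instead. The rest of the argument is symmetric, so $B$ holds $A$ to $\sup_bL(a,b)$.

**Attainment.** The game thus has value $V$, and $0<V<1$ by Lemma 3.2. For fixed $a$, (17) gives $W\le\phi(E_0)+Q_1/b$, which tends to $0$ as $b\to\infty$. For fixed $b$, (16) gives $W\ge\phi(E_1)-Q_2/a$, which tends to $1$ as $a\to\infty$. Also, $\inf_aL\to-\infty$ as $b\to0$, and $\sup_bL\to\infty$ as $a\to0$.

By semicontinuity, both outer extrema in (3) are attained. The strategies for these values of $b$ and $a$ are optimal, which proves item 1.

**Indivisible battlefields.** A top-up splits at most one battlefield. Placing the remainder on that whole battlefield instead lowers the left side of (18) by at most $\bar w$, for every $a$. The induction continues with $\Pi$ reduced by $\bar w$, and nothing remains to prove if $\Pi$ becomes nonpositive. Players $A$ and $B$ have $\lceil k/2\rceil$ and $\lfloor k/2\rfloor$ swings, which proves (4).

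If $E_0=0$, player $A$ can reach the constant lead $E_1$ at $t_1$ without splitting. By Lemma 3.8 this satisfies (18), which proves item 3. ∎

## IV. Interplay between reinforcements and real-time resources

Formula (3) shows that $V$ is concave in $R_A$ and convex in $R_B$. In the divisible game, real-time resources therefore have diminishing returns under every schedule.

The next result extends the two regimes of [1] and identifies the equilibrium play in the first of them. It assumes $E_0=0$, which holds, for example, when $D_t>0$ for all $t\ge1$.

**Theorem 4.1.** Consider the divisible game with $E_0=0$, and put $P=D_T$.

1. Suppose $R_B\le P$, or $R_B>P$ and $R_A>\frac{2(R_B-P)^2}{E_1+2(R_B-P)}$. Then there are $a,b>0$ and levels
$$E_1=v_1>v_3>\dots>\max\{0,b-a\},\qquad v_2<v_4<\dots<\min\{0,b-a\}$$
that solve
$$m_j\big(\phi[v_{j-1},v_j]-\phi'(v_j)\big)=m_{j+1}\big(\phi[v_j,v_{j+1}]-\phi'(v_j)\big),\quad 2\le j\le k,\tag{19}$$
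$$R_A=a^2\sum_{j=1}^k(m_j-m_{j+1})\,\partial_a\phi(v_j),\qquad R_B=-b^2\sum_{j=1}^k(m_j-m_{j+1})\,\partial_b\phi(v_j).\tag{20}$$
Here $m_1=1$, $m_j=Q_j/|v_j-v_{j-1}|$ and $m_{k+1}=0$, so the right side of (19) is zero for $j=k$. Every such solution gives
$$V=\frac{R_A}a-\frac{R_B}b+\sum_{j=1}^k(m_j-m_{j+1})\phi(v_j).$$
There is an equilibrium in which swing 1 makes all leads $v_1$, and each later swing $j$ moves battlefields of total value $m_j$ from lead $v_{j-1}$ to lead $v_j$.

2. In all other cases, $V=\dfrac{R_A}{2(R_B-P)}$.

*Proof.* By Theorem 3.1, $W=\phi(E_1)-G_2(E_1)$, and every critical point of $L$ is a saddle point.

**The region $E_1\le b-a$.** Here $W=(a/2+P)/b$. By (9) and (12), this formula also holds to first order across the boundary of the region, so $L$ is differentiable there. The critical point equations give

$$a=2(R_B-P),\qquad b=2(R_B-P)^2/R_A.$$

This point belongs to the region exactly in case 2, and it yields the stated value.

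**The region $E_1>b-a$.** In case 1, the saddle point must lie here. Put $\xi_j=b-v_j$ for odd $j$ and $\xi_j=v_j+a$ for even $j$. By Lemma 3.4, the chain of successors of $\xi_1$ has the stated ordering and satisfies (19). Along this chain,

$$W=\sum_j(m_j-m_{j+1})\phi(v_j).$$

By the envelope theorem, (20) says that $(a,b)$ is a critical point of $L$. So a solution exists.

Conversely, any ordered solution of (19) is the chain of successors. For $\xi,\zeta<c$, consider $(a+b-\xi-\zeta)(\sigma-\zeta_+)$. It is positive for $\zeta\le0$, strictly decreasing for $\zeta>0$, and zero at $\zeta=\tau(\xi)$. So (19) for $j=k$ gives $\xi_k=\tau(\xi_{k-1})$.

If $\xi_{j+1}$ is the successor of $\xi_j$, the right side of (19) is positive, and hence $\xi_j<\tau(\xi_{j-1})$. Also $\xi_{j-1}<\xi_{j+1}\le\tau(\xi_j)$. Thus (19) is (13), and $\xi_j$ is the successor of $\xi_{j-1}$. Every solution of (19)–(20) therefore gives a saddle point and the stated value.

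**Equilibrium play.** We have $m_2<1$ because $Q_2<E_1$. The chord slopes increase along the chain, so (19) gives $m_j>m_{j+1}$. The moves described are therefore top-ups.

Consider an odd swing $j$ on this path. By Lemma 3.4b), $\underline\psi_{\xi_j}=\chi$ at all leads present after the swing, and this persists for nearby $a$. The left side of (18) thus has the same value and $a$-derivative at the saddle point as $R_A/a+W$. It is convex in $1/a$, so (18) holds for all $a$. The same argument applies to $B$. Hence the optimal strategies of Theorem 3.1 may select these top-ups along this path. ∎

**Example.** Take the schedule $(7,-4,3/4)$ with $R_A=1$ and $R_B=11/7$. Equations (19)–(20) are solved by

$$a=7,\qquad b=8,\qquad (v_1,v_2,v_3)=(7,-3,2),\qquad (m_2,m_3)=(2/5,\,3/20).$$

Player $A$ first reinforces proportionally. Player $B$ overturns two fifths of the total value, and $A$ takes back three eighths of that part. The value is $19/28\approx0.679$. Applying the formula of [1] to the net reinforcement $15/4$ would give about $0.795$, so opposing reinforcements cannot in general be subtracted.

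## V. Conclusion

We determined the value and optimal strategies of General Lotto games with any finite schedule of sequential public reinforcements, for divisible battlefields with common values and positive real-time budgets. The schedule matters only through its dominant extrema, and each swing can be played as a single top-up. For indivisible battlefields the exact payoff under general schedules remains open, and we do not claim that (4) is sharp. Simultaneous reinforcement and player-specific values are also not covered.

## References

[1] K. Paarporn, R. Chandan, M. Alizadeh, and J. R. Marden. Reinforcement strategies in General Lotto games. arXiv:2308.14299, 2023.

[2] R. Chandan, K. Paarporn, M. Alizadeh, and J. R. Marden. Strategic investments in multi-stage General Lotto games. arXiv:2209.06090, 2022.

[3] D. Q. Vu and P. Loiseau. Colonel Blotto games with favoritism: Competitions with pre-allocations and asymmetric effectiveness. *ACM Conference on Economics and Computation*, 2021.

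[4] K. Paarporn and J. R. Marden. Move over, Prisoner's Dilemma: Colonel Blotto has arrived. arXiv:2603.25979, 2026.

[5] R. B. Myerson. Incentives to cultivate favored minorities under alternative electoral systems. *American Political Science Review*, 87(4), 1993.

[6] T. Groseclose and J. M. Snyder. Buying supermajorities. *American Political Science Review*, 90(2), 1996.

[7] E. Dekel, M. O. Jackson, and A. Wolinsky. Vote buying: Legislatures and lobbying. *Quarterly Journal of Political Science*, 4, 2009.

[8] M. Brokate and J. Sprekels. *Hysteresis and Phase Transitions*. Springer, 1996.

[9] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8(1), 1958.

[10] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

## Appendix

### A. Proof of Lemma 3.4

We use backward induction. For $j=k$, we have $K_k=Q_k\tau$ with successor $\tau(\xi)$, and the claims follow from (F1)–(F3).

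Let $j<k$, and let $u(\zeta)$ be the objective in (11). Monotonicity of $K_j$ and the bound $K_j\le Q_j\tau$ are immediate. By (F1) and $0\le K_{j+1}\le Q_{j+1}\tau$, the function $u$ is positive for very negative $\zeta$ and tends to zero at $-\infty$. It is nonincreasing for $\zeta\ge\tau(\xi)$. So it has a positive maximum and a smallest maximizer.

**The case $\xi\ge c$.** The bound $K_{j+1}(\zeta)\ge Q_{j+1}\tau(\zeta)-K_{j+2}(c)$ gives

$$u(\zeta)\le(Q_j-Q_{j+1})\tau(\zeta)+K_{j+2}(c),$$

with equality at $c$. This proves a) and d), and shows that $K_j(c)=cS_j$. For any $\xi$, monotonicity and the choice $\zeta=c$ now give the second part of (12).

**The case $\xi<c$.** Here $u'(\tau(\xi))=-K_{j+1}'(\tau(\xi))<0$. So every maximizer is a critical point below $\tau(\xi)$.

Let $\zeta$ be any such critical point, with successor $\xi'$. By induction, $u'(\zeta)=0$ is exactly (13). Since $Q_j>Q_{j+1}$, Lemma 3.3 with the variables exchanged gives $\xi<\xi'\le\tau(\zeta)$. The same lemma shows that

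$$g=Q_js(\xi,\cdot)-Q_{j+1}s(\xi',\cdot)$$

increases strictly up to $\zeta$ and decreases strictly on $[\zeta,\tau(\xi)]$. It is nonincreasing afterwards, so d) holds. Moreover, $u\le g+K_{j+2}(\xi')$, with equality at $\zeta$. Hence $\zeta$ is the unique maximizer of $u$, which proves c).

The estimates at $-\infty$ are locally uniform in the parameters. The unique maximizer is therefore continuous, and the envelope theorem completes b). Finally, $\xi<\tau(\zeta)$ forces $\zeta\to c$ as $\xi\uparrow c$. Together with (12), this gives continuity at $\xi=c$. ∎

### B. Proof of Lemma 3.5

We use an elementary gluing fact. Suppose a continuous function is bounded above by a concave function, and is locally concave wherever the bound is strict. Then it is concave. Otherwise, after subtracting an affine function, it would dip below its endpoint values on some interval. At the leftmost minimizer, either local concavity or contact with the bound would make it locally constant, a contradiction.

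By symmetry and relabeling, it suffices to prove that $K(a)=K_1(\xi_0)$ is concave in $a$. If $\xi_0\ge b$, then $K=\min\{a,b\}S_1$. Otherwise, (12) gives $K\le aS_1$, with equality for $a\le\xi_0$, and continuity at the junction. So we need only treat $a>(\xi_0)_+$, where $K$ is $C^1$.

**Step 1: An upper bound.** Let $\xi_1(a),\dots,\xi_k(a)$ be the chain of successors. These functions and $K$ are semialgebraic, by the Tarski–Seidenberg theorem. A semialgebraic function of one variable is analytic and has locally constant sign outside a finite set [10]. Fix $a_0$ outside these sets. It suffices to show that $K''(a_0)\le0$.

We have

$$K(a)=\sum_{j\text{ odd}}\big[Q_js(\xi_{j-1},\xi_j)-Q_{j+1}s(\xi_{j+1},\xi_j)\big].\tag{21}$$

Keep the odd-indexed paths. Replace $\xi_2,\xi_4,\dots$ by other smooth paths with the same values at $a_0$. By Lemma 3.4d), and the definition of $\xi_k$, this can only increase (21).

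Next replace $s$ by $\sigma$. Near $a_0$, this leaves the positive terms with $j<k$ unchanged, and by (F4) it can only increase the negative terms. If $k$ is odd, bound the last term by $Q_k\tau(\xi_{k-1})$ instead.

The result is an upper bound for $K$ that is tight at $a_0$. We will choose the even-indexed paths, in order, so that every bracket has a nonpositive second derivative at $a_0$.

**Step 2: The brackets.** Write a bracket as

$$C=Q\sigma(\xi,\zeta)-Q'\sigma(\xi',\zeta),$$

with chord lengths $h>h'$. Put $m=Q/h$ and $m'=Q'/h'$. Dots denote derivatives in $a$ at $a_0$.

At $a_0$, equation (13) reads $m(\sigma-\zeta_+)=m'(\sigma'-\zeta_+)>0$. Since $\sigma<\sigma'$, it gives $m>m'$. It also says that $\partial_\zeta C=0$. Hence $\ddot C$ does not depend on $\ddot\zeta$, and we may replace $\zeta(a)$ by its linearization, keeping the same branch of $\zeta_+$ in (7).

If $\xi<0<\xi'$ at $a_0$, subtract and add $Q^\circ\sigma(0,\zeta)$, where $Q^\circ s_\zeta(0,\zeta)=Qs_\zeta(\xi,\zeta)$ at $a_0$. This splits $C$ into two brackets with the properties just listed. Three cases remain, according to the signs at $a_0$.

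*Case 1: $\xi<\xi'\le0$.* Suppose $\xi$ is constant, and keep $\xi'$ constant. Put $y=\zeta-a$, $\rho=\zeta_+$ and $g=ab-\rho^2/2$. Then $C=gM(y)$, where

$$M(y)=\frac Q{b-\xi-y}-\frac{Q'}{b-\xi'-y}=m-m'>0.$$

Stationarity gives $M_y=\rho M/g$. Also,

$$\tfrac12MM_{yy}-M_y^2=-mm'(1/h-1/h')^2\le0,$$

so $M_{yy}\le2\rho^2M/g^2$. Substitute these into

$$\ddot C=\ddot gM+2\dot gM_y\dot y+gM_{yy}\dot y^2.$$

If $\zeta\le0$, this gives $\ddot C\le0$ at once. If $\zeta>0$, then $\dot g=b-\rho(1+\dot y)$ and $\ddot g=-(1+\dot y)^2$, so

$$\ddot C\le M\Big[-(1+\dot y)^2+\frac{2\rho(b-\rho)}g\,\dot y\Big].$$

Since $\rho\le c$, we have $g\ge ab/2\ge\rho b/2$. The coefficient of $\dot y$ therefore lies in $[0,4]$, and $\ddot C\le0$.

*Case 2: $0\le\xi<\xi'$ and $\zeta\le0$.* Suppose $\xi^2$ is affine in $a$. Put $H=ab-\xi^2/2$ and $H'=ab-\xi'^2/2$. Choose the path $\xi'$ so that $\theta=H'/H\in(0,1)$ is constant. Then

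$$\xi'^2=\theta\xi^2+2(1-\theta)ab$$

is also affine. By the Cauchy–Schwarz inequality,

$$C=\frac{QH}h-\frac{Q'H'}{h'}\le\frac{(\sqrt{QH}-\sqrt{Q'H'})^2}{h-h'}=\frac{(\sqrt Q-\sqrt{\theta Q'})^2}{2(1-\theta)}\,(\xi+\xi').$$

Stationarity, $QH/h^2=Q'H'/h'^2$, gives equality at $a_0$. The right side is concave in $a$, so $\ddot C\le0$.

*Case 3: $0\le\xi<\xi'$ and $\zeta>0$.* Suppose $\ddot\xi\le0$. Choose the path $\xi'$ so that $\theta=h'/h\in(0,1)$ is constant:

$$\xi'=\theta\xi+(1-\theta)(a+b-\zeta),$$

with $\zeta$ linearized. Then $\ddot\xi'\le0$. The identity $\sigma=\theta\sigma'+(1-\theta)(\xi+\xi')/2$ gives

$$C=\Big(Q-\frac{Q'}\theta\Big)\sigma+\frac{Q'(1-\theta)}{2\theta}(\xi+\xi').$$

The first coefficient equals $h(m-m')$ at $a_0$, so it is positive. Furthermore,

$$\sigma=b-\frac{(b-\xi)^2+(b-\zeta)^2}{2(a+b-\xi-\zeta)}$$

is jointly concave in $(\xi,\zeta,a)$, and $\sigma_\xi>0$ at $a_0$. Hence $\ddot C\le0$.

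**Step 3: Assembly.** The path $\xi_0$ is constant. By Lemma 3.4c), the even-indexed coordinates increase along the chain, and so do the odd-indexed ones. The cases therefore occur in the order 1, 2, 3, possibly with omissions. Each produces a path $\xi'$ that meets the assumption of the next bracket.

If $k$ is odd, the term $Q_k\tau(\xi_{k-1})$ remains. By (9), $\tau$ is concave in $a$ for fixed $\xi$. For $\xi>0$, it is jointly concave in $(\xi,a)$ and increasing in $\xi$. The path $\xi_{k-1}$ is either constant, or positive with nonpositive second derivative. So this term also has a nonpositive second derivative. Thus $K''(a_0)\le0$, and $K$ is concave.

**Step 4: The function $\underline\psi_\xi$.** Let $x=b-\xi$. For $z\ge x$, we have $\underline\psi_\xi(z)=\chi(z)$, which is convex in $a$. For $z<x$,

$$\underline\psi_\xi(z)\ge\chi(x)-\tau(\xi)(x-z).$$

The right side is convex in $a$, because $\tau=K_k/Q_k$ is concave. Where the inequality is strict, $z<\tau(\xi)-a$, so $\underline\psi_\xi(z)=\chi(z)$ for all nearby $a$. The gluing fact, applied to $-\underline\psi_\xi(z)$, completes the proof. ∎
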